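\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\bm{\Gamma}}
\newcommand{\hG}{\hat{\bm{\Gamma}}}
\newcommand{\bb}{\bm{\beta}^{*}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\HD}{\mathrm{HDAIC}}

\title{A short proof of the error bounds for OGA+HDAIC\\ in high-dimensional regression with dependent observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ing (2020) proved that the orthogonal greedy algorithm (OGA), stopped by a high-dimensional Akaike information criterion (HDAIC), adapts to polynomially decaying, exponentially decaying and strongly sparse coefficients in linear regression with dependent data. We give a short proof that treats the three cases together. It rests on one inequality, which bounds the prediction error by a penalized excess residual sum of squares. Used once, the inequality gives the rate of OGA; used again, it gives the rate of OGA+HDAIC. The proof also allows a smaller penalty than the original one.
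\end{abstract}

\section{Introduction}

Greedy forward selection is a standard way of fitting the linear model
\begin{equation}\label{model}
y_t=\sum_{j=1}^{p}\beta_jx_{tj}+\varepsilon_t,\qquad t=1,\dots,n,
\end{equation}
when the number $p=p_n\ge2$ of predictors may far exceed $n$; see B\"uhlmann (2006), Barron et al.\ (2008) and Ing and Lai (2011). The best number of steps depends on how sparse the coefficients are, which is rarely known. Ing (2020, Theorem 3.1) solved this problem for the orthogonal greedy algorithm (OGA) and serially dependent data. If the number of steps minimizes his high-dimensional Akaike information criterion (HDAIC), then the prediction error is at most of order
\[
\Big(\frac{\log p}{n}\Big)^{1-1/(2\gamma)},\qquad \frac{\log n\log p}{n},\qquad\text{or}\qquad\frac{k_0\log p}{n},
\]
according as the coefficients decay polynomially with index $\gamma$, decay exponentially, or have only $k_0$ nonzero entries.

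The original proof splits the error into squared bias and variance. It bounds the bias by showing that the sample algorithm imitates a population algorithm, and then shows separately that HDAIC stops neither too early nor too late. The population analysis is retained in later work, such as Stankewitz (2024) on sequential stopping and Cao et al.\ (2025) on covariate shift.

In this paper we follow a single sample quantity instead. Let $D_m$ be the mean squared residual after $m$ steps minus $n^{-1}\sum_t\varepsilon_t^2$, and let $R_m$ be the prediction error. We show that, along the whole path,
\begin{equation}\label{idea}
cR_m\le D_m+A\,\frac{m\log p}{n}+\text{a remainder no larger than the target rate}.
\end{equation}
Each OGA step lowers $D_m$, and \eqref{idea} turns this into a closed recursion for $D_m$. HDAIC essentially minimizes the right-hand side of \eqref{idea}, so it controls the left-hand side, wherever the minimizer lies. The three sparsity conditions correspond to three choices of one exponent in this argument. No outside result is used beyond elementary inequalities.

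Section~\ref{s:ass} gives the assumptions, and Section~\ref{s:path} proves \eqref{idea} and the rate of OGA. The main theorem is stated in Section~\ref{s:main}, compared with earlier work in Section~\ref{s:comp}, and proved in Section~\ref{s:proof}. Section~\ref{s:conc} concludes. The Appendix, which the proof does not use, shows that two assumptions on the design can be deleted.

\section{Asymptotic Theory of the OGA Path}

\subsection{Model and assumptions}\label{s:ass}

Let $\{(\bx_t,\varepsilon_t)\}$ be stationary with mean zero and $\E(\bx_t\varepsilon_t)=\mathbf 0$, where $\bx_t=(x_{t1},\dots,x_{tp})^\top$. Put $\sigma_j^2=\E(x_{tj}^2)$, $z_{tj}=x_{tj}/\sigma_j$ and $\beta_j^*=\sigma_j\beta_j$, so that \eqref{model} reads $\mathbf Y=\mathbf Z\bb+\bm\varepsilon$. Write
\[
\G=\E(\mathbf z_t\mathbf z_t^\top),\quad \hG=\frac{\mathbf Z^\top\mathbf Z}{n},\quad \bw=\frac{\mathbf Z^\top\bm\varepsilon}{n},\quad S_n=\frac{\|\bm\varepsilon\|^2}{n},\quad r=\Big(\frac{\log p}{n}\Big)^{1/2},
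\]
where $\|\cdot\|$ is the Euclidean norm. The matrix $\G$ has unit diagonal. For $J\subseteq\mathcal P=\{1,\dots,p\}$, let $\sharp(J)$ be its size, $\bv_J=(v_j)_{j\in J}$, $\G(J)=(\Gamma_{jk})_{j,k\in J}$ and $\bm g_i(J)=(\Gamma_{ji})_{j\in J}$. Let $\mathbf H_J$ be the orthogonal projection onto the span of the columns $\mathbf Z_j$, $j\in J$, and let $\hat\sigma_J^2=n^{-1}\|(\mathbf I-\mathbf H_J)\mathbf Y\|^2$.

OGA starts from $\hat J_0=\emptyset$. It forms $\hat J_{m+1}$ by adding to $\hat J_m$ an index $j\notin\hat J_m$ that maximizes $|\mathbf Z_j^\top(\mathbf I-\mathbf H_{\hat J_m})\mathbf Y|/\|\mathbf Z_j\|$. For $m>p$ we set $\hat J_m=\mathcal P$. Let $\hat{\bm\beta}^*_m\in\mathbb R^p$ be the least squares estimate of $\bb$ supported on $\hat J_m$.

Assumptions (A1)--(A5) are those of Ing (2020), with his labels. The first two concern the distribution of the data.
\begin{description}
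\item[\rm(A1)] For some $c_1^*>0$, $P(\|\bw\|_\infty\ge c_1^*r)\to0$.
\item[\rm(A2)] For some $c_2^*>0$, $P(\max_{j,k}|\hat\Gamma_{jk}-\Gamma_{jk}|\ge c_2^*r)\to0$.
\end{description}
The next two describe polynomial and exponential decay.
\begin{description}
\item[\rm(A3)] $\|\bb\|$ is bounded, and there are $\gamma\ge1$ and $C_\gamma$ such that $\|\bb_J\|_1\le C_\gamma\|\bb_J\|^{(2\gamma-2)/(2\gamma-1)}$ for all $J\subseteq\mathcal P$.
\item[\rm(A4)] $\|\bb\|_\infty$ is bounded, and there is $M_1$ such that $\|\bb_J\|_1\le M_1\|\bb_J\|_\infty$ for all $J\subseteq\mathcal P$.
\end{description}
The design is assumed to satisfy
\begin{description}
\item[\rm(A5)] For some $\bar D,M>0$, $\|\G^{-1}(J)\bm g_i(J)\|_1<M$ whenever $1\le\sharp(J)\le\bar D/r$ and $i\notin J$,
\end{description}
and
\begin{equation}\label{eig}
\lambda_{\min}(\G)\ge\lambda_1>0.
\end{equation}
The algorithm runs for at most $K_n=\bar\delta/r$ steps, where $0<\bar\delta<\bar D$ and
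\begin{equation}\label{kn}
r\to0,\qquad \lambda_*\equiv\liminf_{n\to\infty}\min_{1\le\sharp(J)\le K_n}\lambda_{\min}(\G(J))>c_2^*\bar\delta .
\end{equation}
As in Ing (2020), $\bar B$ denotes any constant with
\begin{equation}\label{B}
\bar B>1/(\lambda_*-c_2^*\bar\delta).
\end{equation}
Finally, let $k_0\ge1$ be the number of nonzero $\beta_j^*$. Our strong sparsity condition is
\begin{equation}\label{strong}
\min_{j:\,\beta_j^*\ne0}|\beta_j^*|\ge\underline\theta>0,\qquad \E(y_t^2)=O(k_0),\qquad r\|\bb\|_1\to0.
\end{equation}

\begin{rem}\label{r:ass}
Conditions \eqref{kn} and \eqref{strong} follow from their counterparts in Ing (2020). He assumes $r\to0$ and $\bar\delta<\bar\tau$, where $\bar\tau$ is the supremum of those $\tau>0$ for which $\liminf_n\min_{\sharp(J)\le\tau/r}\lambda_{\min}(\G(J))\ge c_2^*\tau$. Taking such a $\tau>\bar\delta$ gives $\lambda_*\ge c_2^*\tau>c_2^*\bar\delta$. In place of the last two parts of \eqref{strong}, he assumes the stronger conditions $\E(y_t^2)=O(1)$ and $k_0r^2\|\bb\|_1^2\to0$.
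\end{rem}

We call (A3), (A4) and \eqref{strong} cases (i), (ii) and (iii). Throughout, $c$ and $C$ are positive nonrandom constants that do not depend on $n$ or on the step, and may change from line to line. In each case,
\begin{equation}\label{sparse}
\|\bb_J\|_1\le C\|\bb_J\|^{2q}\quad\text{for all }J,\qquad\text{with}\quad
q=\begin{cases}(\gamma-1)/(2\gamma-1)&\text{in case (i)},\\ 1/2&\text{in case (ii)},\\ 1&\text{in case (iii)}.\end{cases}
\end{equation}
In case (iii) this holds because $|\beta_j^*|\le\beta_j^{*2}/\underline\theta$. Taking $J=\mathcal P$ in (A3) or (A4) shows that $\|\bb\|_1$ is bounded. Hence $\eta\equiv r(1+\|\bb\|_1)$ is $O(r)$ in cases (i) and (ii), while it is $o(1)$ in case (iii).

\subsection{Rates of convergence along the path}\label{s:path}

Let $\bx$ be independent of the data, with the same second moments as $\bx_t$, and put $\mathbf z=(x_j/\sigma_j)_{j\le p}$. After $m$ steps, $y(\bx)=\mathbf z^\top\bb$ is predicted by $\hat y_m(\bx)=\mathbf z^\top\hat{\bm\beta}^*_m$. With $\bu_m=\bb-\hat{\bm\beta}^*_m$ and $\E_n$ denoting expectation given the data, define
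\[
R_m=\E_n\{y(\bx)-\hat y_m(\bx)\}^2=\bu_m^\top\G\bu_m,\qquad
D_m=\hat\sigma^2_{\hat J_m}-S_n,\qquad
T_m=\sum_{j\notin\hat J_m}|\beta_j^*|.
\]
The sequence $D_m$ is nonincreasing and may become negative. The residual vector is $\mathbf Z\bu_m+\bm\varepsilon$, so
\begin{equation}\label{D}
D_m=\bu_m^\top\hG\bu_m+2\bw^\top\bu_m .
\end{equation}
Since $\bu_m$ agrees with $\bb$ outside $\hat J_m$, \eqref{sparse} and \eqref{eig} give
\begin{equation}\label{T}
T_m\le C\|\bu_m\|^{2q}\le CR_m^q .
\end{equation}

Let $W_n$ be the event that $\|\bw\|_\infty\le c_1^*r$ and $\max_{j,k}|\hat\Gamma_{jk}-\Gamma_{jk}|\le c_2^*r$. By (A1) and (A2), $P(W_n)\to1$. On $W_n$, \eqref{D} yields
\begin{equation}\label{DR}
|D_m-R_m|\le c_2^*r\|\bu_m\|_1^2+2c_1^*r\|\bu_m\|_1 .
\end{equation}
For large $n$, we also have $1/2\le\hat\Gamma_{jj}\le2$ on $W_n$. Moreover $\lambda_{\min}(\hG(J))\ge\lambda_{\min}(\G(J))-c_2^*\bar\delta>0$ for $\sharp(J)\le K_n$, so the least squares estimates are unique.

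The following lemma is the precise form of \eqref{idea}. Put $\Delta_n=r^{2-1/\gamma}$ in case (i) and $\Delta_n=r^2$ in cases (ii) and (iii).

\begin{lem}\label{key}
Assume {\rm(A5)}, \eqref{eig}, \eqref{kn} and one of the cases {\rm(i)--(iii)}. Fix $A>\bar Bc_1^{*2}$. Then, for all large $n$, on $W_n$,
\begin{equation}\label{keyineq}
cR_m\le D_m+Amr^2+C\Delta_n,\qquad 0\le m\le K_n .
\end{equation}
\end{lem}

\begin{proof}
We drop the subscript $m$ and write $J=\hat J_m$. For $m\ge1$, the $L^2$ projection of $\bu^\top\mathbf z$ onto the span of $\{z_j:j\in J\}$, with the data held fixed, has coefficient vector
\[
\mathbf a=\bu_J+\sum_{i\notin J}\beta_i^*\,\G^{-1}(J)\bm g_i(J).
\]
A projection does not increase the norm, so $\mathbf a^\top\G(J)\mathbf a\le R$. By (A5) and the Cauchy--Schwarz inequality,
\[
\|\bu\|_1\le\|\mathbf a\|_1+(M+1)T\le\{mR/\lambda_{\min}(\G(J))\}^{1/2}+(M+1)T .
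\]
Put $\lambda=c_2^*\bar\delta+1/\bar B$, so that $\lambda<\lambda_*$ by \eqref{B}. Applying $(x+y)^2\le(1+h)x^2+(1+1/h)y^2$ with a small fixed $h>0$, we get, for large $n$,
\begin{equation}\label{l1}
\|\bu\|_1^2\le mR/\lambda+CT^2 .
\end{equation}
This also holds for $m=0$, when $\|\bu\|_1=T$.

Now insert \eqref{l1} into \eqref{DR}. Since $mr\le\bar\delta$ and $r(T^2+T)\le\eta T$,
\begin{equation}\label{lower}
\begin{split}
D&\ge\Big(1-\frac{c_2^*\bar\delta}{\lambda}\Big)R-2c_1^*r\Big(\frac{mR}{\lambda}\Big)^{1/2}-C\eta T\\
&\ge\frac1\lambda\Big(\frac1{\bar B}-\frac{c_1^{*2}}{A}\Big)R-Amr^2-C\eta T,
\end{split}
\end{equation}
where the second line uses $2xy\le Ax^2+y^2/A$ with $x=m^{1/2}r$. The coefficient of $R$ in that line is a positive constant, say $2c$. It remains to check that $C\eta T\le cR+C'\Delta_n$ for some constant $C'$. In case (iii), \eqref{T} gives $\eta T\le C\eta R$, and $\eta\to0$. In cases (i) and (ii), it gives $\eta T\le CrR^q$ with $q<1$, and Young's inequality applies because $r^{1/(1-q)}=\Delta_n$.
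\end{proof}

The first application of the lemma is to the speed of OGA.

\begin{thm}\label{path}
Under the assumptions of Lemma~\ref{key}, there is a constant $G>0$ such that, for all large $n$, on $W_n$,
\[
\max\{D_m,R_m\}\le C(b_m+mr^2),\qquad 1\le m\le K_n,
\]
where $b_m$ is $m^{1-2\gamma}$, $e^{-Gm}$ and $\max\{k_0-Gm,0\}$ in cases {\rm(i)}, {\rm(ii)} and {\rm(iii)}, respectively.
\end{thm}

\begin{proof}
We have $\Delta_n\le b_m+mr^2$; in case (i), consider $m\le r^{-1/\gamma}$ and $m>r^{-1/\gamma}$ in turn. By Lemma~\ref{key} it therefore suffices to bound $D_m$, and we may assume that $D_m>mr^2+\Delta_n$. By monotonicity, $D_k>kr^2+\Delta_n$ for every $0\le k\le m$. For these $k$, Lemma~\ref{key} gives $R_k\le CD_k$.

The vector $\bm\mu_k=n^{-1}\mathbf Z^\top(\mathbf I-\mathbf H_{\hat J_k})\mathbf Y=\hG\bu_k+\bw$ vanishes on $\hat J_k$. Hence, by \eqref{D} and \eqref{T},
\[
0<D_k=2\bm\mu_k^\top\bu_k-\bu_k^\top\hG\bu_k\le2\|\bm\mu_k\|_\infty T_k\le C\|\bm\mu_k\|_\infty D_k^q .
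\]
Adding the best multiple of $\mathbf Z_j$ to the current fit lowers the mean squared residual by $\mu_{kj}^2/\hat\Gamma_{jj}$. OGA chooses the $j$ for which this gain is largest, and refitting can only add to the gain. Thus
\begin{equation}\label{rec}
D_k-D_{k+1}\ge\tfrac12\|\bm\mu_k\|_\infty^2\ge cD_k^{2-2q},\qquad 0\le k<m .
\end{equation}
As $x^{2q-2}$ is nonincreasing on $(0,\infty)$,
\[
cm\le\sum_{k=0}^{m-1}(D_k-D_{k+1})D_k^{2q-2}\le\int_{D_m}^{D_0}x^{2q-2}\,dx .
\]
In case (i) the integral is at most $(2\gamma-1)D_m^{-1/(2\gamma-1)}$, so $D_m\le Cm^{1-2\gamma}$. In cases (ii) and (iii) we obtain $D_m\le D_0e^{-cm}$ and $D_m\le D_0-cm$, respectively.

It remains to bound $D_0$. By \eqref{DR}, $D_0\le R_0+C\eta T_0$. In case (ii), $R_0\le T_0^2\le C$, so $D_0\le C$. In case (iii), $T_0\le CR_0$ and $R_0\le\E(y_t^2)$, so $D_0\le Ck_0$.
\end{proof}

\section{Analysis of OGA Stopped by HDAIC}

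\subsection{The error bounds}\label{s:main}

For a constant $s_a>0$, the criterion and the selected number of steps are
\[
\HD(J)=\{1+s_a\sharp(J)r^2\}\hat\sigma_J^2,\qquad \hat k_n\in\arg\min_{1\le k\le K_n}\HD(\hat J_k).
\]
All $k\ge p$ give the same model, so we may take $\hat k_n\le p$.

\begin{thm}\label{main}
Assume \eqref{model}, {\rm(A1)}, {\rm(A2)}, {\rm(A5)}, \eqref{eig}, \eqref{kn}, and $S_n=\sigma^2+o_p(1)$ with $\sigma^2>0$. Let
\begin{equation}\label{sa}
s_a>\bar Bc_1^{*2}/\sigma^2 .
\end{equation}
Then there is a constant $C$ such that
\[
P\big(\E_n\{y(\bx)-\hat y_{\hat k_n}(\bx)\}^2\le C\rho_n\big)\to1,
\]
where
\begin{description}
\item[\rm(i)] $\rho_n=(\log p/n)^{1-1/(2\gamma)}$ if {\rm(A3)} holds;
\item[\rm(ii)] $\rho_n=\log n\log p/n$ if {\rm(A4)} holds and $\log p=o(n/(\log n)^2)$;
\item[\rm(iii)] $\rho_n=k_0\log p/n$ if \eqref{strong} holds.
\end{description}
\end{thm}

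\begin{rem}
Ing (2020) requires $s_a>2\bar B(c_1^{*2}+c_2^{*2})/\sigma^2$, which implies \eqref{sa}. Together with Remark~\ref{r:ass}, this shows that Theorem~\ref{main} contains all three parts of his Theorem 3.1, over the full range of $\bar\delta$ and $s_a$ allowed there.
\end{rem}

\begin{rem}
In case (iii), $\lambda_1\underline\theta^2k_0\le R_0\le\E(y_t^2)$, so the original assumption $\E(y_t^2)=O(1)$ forces $k_0$ to be bounded. Condition \eqref{strong} does not. For example, if $\G=\mathbf I$, $\E(\varepsilon_t^2)$ is bounded and the nonzero $\beta_j^*$ equal $\pm1$, it allows any $k_0=o((n/\log p)^{1/2})$.
\end{rem}

\subsection{Comparisons with existing proofs}\label{s:comp}

The proof in Ing (2020) and its supplement begins with a rate for the population weak OGA. It then requires
\begin{itemize}
\item[(a)] an approximation of the sample residual correlations by the population ones, uniform over all models of size at most $K_n$;
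\item[(b)] a uniform bound on the variance term, through the inverse sample Gram matrices;
\item[(c)] four bounds on the terms in an expansion of $\hat\sigma_J^2$ around the population projection;
\item[(d)] a proof that $\hat k_n$ is not too small, and another that it is not too large;
\item[(e)] a separate argument for strong sparsity.
\end{itemize}
None of (a)--(e) occurs here. Step (a) is unnecessary because OGA is exactly greedy for $D_m$. Steps (b) and (c) are unnecessary because \eqref{DR} is applied to the whole estimation error at once. Step (d) is replaced by one comparison of two values of HDAIC, and (e) is the case $q=1$.

Several ingredients are borrowed. Inequality \eqref{T} and the form of the recursion \eqref{rec} come from Ing's analysis of the population algorithm. The use of (A5) in Lemma~\ref{key} is the computation behind his uniform Baxter inequality. Recursions of this type go back to DeVore and Temlyakov (1996). Barron et al.\ (2008) run one on the excess of the squared residual over that of a fixed competitor, and combine it with penalized stopping for bounded i.i.d.\ data; their rate corresponds to $\gamma=1$. The fact that only the competitor's coefficients outside the current model count is used by Shalev-Shwartz et al.\ (2010) and Zhang (2011). Bounds like \eqref{DR} are standard for the Lasso (van de Geer and B\"uhlmann, 2009). So is, in penalized model selection, the comparison of the selected model with a single good one (Barron et al., 1999).

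The closest later work is Stankewitz (2024), who also centers the mean squared residual at $S_n$. He proves an oracle inequality for the in-sample error of a sequential stopping rule with independent observations. His bounds for the out-of-sample error $R_m$ rest on Ing's bounds for the population bias and variance. What we add is Lemma~\ref{key}, and the observation that it both closes the greedy recursion and justifies the criterion.

\subsection{Proof of Theorem \ref{main}}\label{s:proof}

Let $m$ be $\lfloor\bar\delta r^{-1/\gamma}\rfloor$, $\lceil G^{-1}\log n\rceil$ and $\lceil k_0/G\rceil$ in cases (i), (ii) and (iii), respectively. Then $1\le m\le K_n$ for large $n$. This uses $r\log n\to0$ in case (ii), and $\underline\theta k_0r\le r\|\bb\|_1\to0$ in case (iii). In every case, $b_m+mr^2+\Delta_n\le C\rho_n$.

By \eqref{sa}, we can fix $A$ with $\bar Bc_1^{*2}<A<s_a\sigma^2$. With probability tending to one, $W_n$ occurs and
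\[
A(1+s_a\bar\delta r)\le s_aS_n\le2s_a\sigma^2 .
\]
We work on this event and write $k=\hat k_n$. Both $kr^2$ and $mr^2$ are at most $\bar\delta r$. The definition of $\hat k_n$ and Theorem~\ref{path} therefore give
\begin{align*}
(1+s_akr^2)(D_k+Akr^2)&\le(1+s_akr^2)D_k+s_aS_nkr^2\\
&=\HD(\hat J_k)-S_n\le\HD(\hat J_m)-S_n\\
&\le(1+s_amr^2)D_m+s_aS_nmr^2\le C\rho_n .
\end{align*}
Hence $D_k+Akr^2\le C\rho_n$, and Lemma~\ref{key} yields $R_k\le C\rho_n$.\qed

\section{Conclusions}\label{s:conc}

OGA and HDAIC both act on the residual sum of squares. Once Lemma~\ref{key} ties that quantity to the prediction error, the adaptivity of OGA+HDAIC follows from a scalar recursion and one comparison. The argument is deterministic on an event supplied by (A1), (A2) and the consistency of $S_n$, so the dependence among the observations plays no further role.

\appendix
\section{Appendix: Removing Two Design Assumptions}

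Assumption (A5) was used only for \eqref{l1}, and \eqref{eig} only for \eqref{T}. Ing (2020, Remark 2) weakens \eqref{eig} in case (iii), but notes that his proofs of the other two cases seem to need it. We show that \eqref{kn} suffices in all three. The tool is Maurey's sampling argument (Pisier, 1981), used much as in the transfer principle of Oliveira (2016).

\begin{lem}\label{maurey}
Assume \eqref{kn} and fix $0<\lambda<\lambda_*$. For all large $n$, all $\bv\in\mathbb R^p$ and all $J$ with $\sharp(J)\le K_n$,
\begin{align}
\|\bv\|_1^2&\le\sharp(J)\,\bv^\top\G\bv/\lambda+C\|\bv_{J^c}\|_1^2,\label{a1}\\
\|\bv\|^2&\le C(\bv^\top\G\bv+r\|\bv_{J^c}\|_1^2).\label{a2}
\end{align}
\end{lem}

\begin{proof}
Fix $\lambda'\in(\lambda,\lambda_*)$ and $h\in(0,1/4)$. Put $K=\lfloor K_n\rfloor$ and $\ell=\lceil hK\rceil$, so that $\ell\le2hK$ for large $n$. Let $I\subseteq J$ index the $\min\{\sharp(J),K-\ell\}$ largest values of $|v_j|$, $j\in J$. The omitted entries of $\bv_J$ are its smallest, and form a fraction at most $\ell/K$ of them. Hence
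\[
t\equiv\|\bv_{I^c}\|_1\le\|\bv_{J^c}\|_1+2h\|\bv\|_1 .
\]
Let $\mathbf e_j$ be the $j$th unit vector. Form $\tilde\bv$ by replacing the part of $\bv$ outside $I$ by the average of $\ell$ independent random vectors, each equal to $t\,\mathrm{sign}(v_j)\mathbf e_j$ with probability $|v_j|/t$, $j\notin I$. (If $t=0$, put $\tilde\bv=\bv$.) Then $\tilde\bv$ has mean $\bv$ and at most $K$ nonzero entries. Since $\G$ has unit diagonal, for large $n$,
\begin{equation}\label{a3}
\lambda'\|\bv\|^2\le\lambda'\,\E\|\tilde\bv\|^2\le\E(\tilde\bv^\top\G\tilde\bv)\le\bv^\top\G\bv+t^2/\ell .
\end{equation}
Using $\|\bv\|_1\le\sharp(J)^{1/2}\|\bv\|+t$ and $\sharp(J)/\ell\le1/h$, we obtain
\[
\|\bv\|_1\le\{\sharp(J)\bv^\top\G\bv/\lambda'\}^{1/2}+\{1+(h\lambda')^{-1/2}\}(\|\bv_{J^c}\|_1+2h\|\bv\|_1).
\]
The coefficient $\omega=2h\{1+(h\lambda')^{-1/2}\}$ of $\|\bv\|_1$ on the right tends to zero with $h$. Choose $h$ so that $\omega<1$ and $(1-\omega)^2\lambda'>\lambda$. Moving this term to the left and squaring as for \eqref{l1} gives \eqref{a1}. Finally, $t^2/\ell\le\|\bv\|_1^2/(hK)$ and $1/K\le Cr$, so \eqref{a2} follows from \eqref{a3} and \eqref{a1}.
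\end{proof}

\begin{cor}
Theorems~\ref{path} and~\ref{main} hold without {\rm(A5)}, \eqref{eig} and the restriction $\bar\delta<\bar D$.
\end{cor}

\begin{proof}
Apply Lemma~\ref{maurey} to $\bv=\bu_m$ and $J=\hat J_m$, and put $\tilde R_m=R_m+rT_m^2$. Then \eqref{a1} gives \eqref{l1}, while \eqref{a2} and \eqref{sparse} give $T_m\le C\tilde R_m^q$. Since $rT_m^2\le\eta T_m$, the final bound in \eqref{lower} remains true with $\tilde R$ in place of $R$, after enlarging $C$. Thus \eqref{T} and Lemma~\ref{key} hold for $\tilde R_m$, and \eqref{rec} follows as before. In case (iii), the bound $T_0\le CR_0$ now follows from $T_0\le C(R_0+rT_0^2)$ and $rT_0\to0$. The remaining steps are unchanged, and $R_m\le\tilde R_m$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{BBM} Barron, A., Birg\'e, L. and Massart, P. (1999). Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} \textbf{113}, 301--413.

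\bibitem{BCDD} Barron, A. R., Cohen, A., Dahmen, W. and DeVore, R. A. (2008). Approximation and learning by greedy algorithms. \emph{Ann. Statist.} \textbf{36}, 64--94.

\bibitem{Bu} B\"uhlmann, P. (2006). Boosting for high-dimensional linear models. \emph{Ann. Statist.} \textbf{34}, 559--583.

\bibitem{CII} Cao, Y.-S., Imori, S. and Ing, C.-K. (2025). High-dimensional importance-weighted information criteria: theory and optimality. arXiv:2505.06531.

\bibitem{DT} DeVore, R. A. and Temlyakov, V. N. (1996). Some remarks on greedy algorithms. \emph{Adv. Comput. Math.} \textbf{5}, 173--187.

\bibitem{Ing} Ing, C.-K. (2020). Model selection for high-dimensional linear regression with dependent observations. \emph{Ann. Statist.} \textbf{48}, 1959--1980. Numbering follows arXiv:1906.07395.

\bibitem{IL} Ing, C.-K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. \emph{Statist. Sinica} \textbf{21}, 1473--1513.

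\bibitem{Ol} Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} \textbf{166}, 1175--1194.

\bibitem{Pi} Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp. 5. \'Ecole Polytechnique, Palaiseau.

\bibitem{SSZ} Shalev-Shwartz, S., Srebro, N. and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. \emph{SIAM J. Optim.} \textbf{20}, 2807--2832.

\bibitem{St} Stankewitz, B. (2024). Early stopping for $L^2$-boosting in high-dimensional linear models. \emph{Ann. Statist.} \textbf{52}, 491--518. arXiv:2210.07850.

\bibitem{GB} van de Geer, S. A. and B\"uhlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. \emph{Electron. J. Stat.} \textbf{3}, 1360--1392.

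\bibitem{Zh} Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Trans. Inform. Theory} \textbf{57}, 6215--6221.
\end{thebibliography}

\end{document}
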